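# Two Samples per Class: Kernel Trace Ratio vs. Whitened Ratio Trace on Many Smooth Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel discriminant analysis can be posed as a trace ratio problem with orthonormal directions, or as a ratio trace problem whose solution is whitened by the total scatter. We prove that the nearest neighbor errors of the two can tend to zero and to one on the same data. Let $N_c$ noiseless classes be evenly spread slices of a $D$-dimensional manifold, with $k\ge2$ hidden identity coordinates and $\ell=D-k\ge1$ hidden nuisance coordinates. Let the kernel have integer Sobolev order $s>D/2+1$ on the manifold. Given $N$ samples, at least two per class, the trace ratio solution with a sufficiently large constant number of directions has error $O(N_c^{D/(sk)}/N)$. This rate is minimax optimal, and it tends to zero with only two samples per class. For nuisance densities bounded above and below, the whitened ratio trace solution with $N_c-1$ directions has error tending to one when there are $o(N_c^{\ell/k})$ samples per class, and this threshold is sharp. We also prove a distribution-free margin bound for every bounded strictly positive definite kernel, and construct problems with the same zero–one separation for the Gaussian kernel.

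## 1. Introduction

Supervised dimensionality reduction seeks a projection that spreads the classes apart and keeps each class compact. This aim can be written as a ratio of traces or as the trace of a matrix ratio. Wang et al. [1] gave an iterative procedure, ITR, for the first form and extended it to kernels. They argued that it should classify better, partly because the second form leaves the metric of the projected space undetermined. In their kernel discriminant experiments the advantage was largest, on each of three face databases, when only two images per person were available. On FERET the error fell from 26.4% to 17.5%.

The convergence of ITR is now well understood [2][3], but its statistical behavior is not [4]. We study the situation of those experiments: many classes, few samples per class, a nonsingular kernel matrix, and nearest neighbor classification.

In our main model, a sample is a smooth noiseless function of $k\ge2$ identity coordinates and $\ell\ge1$ nuisance coordinates, such as pose. The identities are evenly spread, and the kernel has integer Sobolev order $s>D/2+1$, where $D=k+\ell$. With $n\ge2$ samples in each of $N_c$ classes, and $N=nN_c$, we obtain three results.

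1. The trace ratio solution with a large enough constant number of directions has error $O(N_c^{D/(sk)}/N)$ for every nuisance distribution. Since $D<sk$, **two samples per class suffice**. No classifier has a better worst-case rate.
2. Suppose the nuisance density is bounded above and below. The whitened ratio trace solution with $N_c-1$ directions has error tending to one if $n/N_c^{\ell/k}\to0$, and to zero if $n/N_c^{\ell/k}\to\infty$. A smoother kernel does not move this threshold.
3. If also $s>D/2+D/k$, the trace ratio error tends to zero even with $N_c-1$ directions. The two solutions then **span the same subspace**, yet for $n=2$ their errors tend to zero and to one.

The reason is that the trace ratio removes the within-class variation of all classes together, so every class learns from the others. Whitening undoes this. It scores each class by a function that ignores how the other samples are grouped.

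Section 2 defines the two solutions and the model. Section 3 bounds the trace ratio error, and Section 4 finds the ratio trace threshold. Section 5 covers the Gaussian kernel, lower bounds and related work, and Section 6 concludes.

## 2. Kernel Formulations with Many Classes

### 2.1. The Two Solutions

Let $\kappa$ be a bounded, strictly positive definite kernel with reproducing kernel Hilbert space $\mathcal F$ and feature map $\phi$. The $N_c\ge2$ classes are distributions on pairwise disjoint sets. Class $c$ supplies $n\ge2$ training samples $x_{c,1},\dots,x_{c,n}$, and a test point is drawn from a uniformly chosen class. All draws are independent. We write $\mathrm{Err}$ for the error probability over training and test data. Ties may be broken by any measurable rule.

With class means $m_c$ and overall mean $\bar m$ in $\mathcal F$, put
$$S_p=\frac1{N_c}\sum_c(m_c-\bar m)(m_c-\bar m)^T,\qquad S_l=\frac1N\sum_{c,j}(\phi(x_{c,j})-m_c)(\phi(x_{c,j})-m_c)^T,$$
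and $S_t=S_p+S_l$. The range $T$ of $S_t$ is spanned by all differences of training features. The range $T_l$ of $S_l$ is spanned by the within-class differences. The space $Z=T\cap T_l^\perp$ consists of the functions in $T$ that are constant on the training samples of each class. Distinct features are linearly independent, so $\dim Z=N_c-1$.

For $W=[w_1,\dots,w_d]$ with columns in $T$, the two formulations are
$$\max_{W^TW=I}\frac{Tr(W^TS_pW)}{Tr(W^TS_tW)}\qquad\text{and}\qquad\max_{\operatorname{rank}W=d}Tr\big[(W^TS_tW)^{-1}(W^TS_pW)\big].$$
For $d\le N_c-1$ the maxima are $1$ and $d$. They are attained exactly when the columns lie in $Z$. The embedding $y(x)=W^T\phi(x)$ then sends all training samples of class $c$ to one *prototype* $y_c$, and a test point receives the label of the nearest prototype.

A **trace ratio solution** is an orthonormal $d$-frame in $Z$ with the largest value of $Tr(W^TS_pW)$. It coincides with the null space method of [5][6]. A **whitened ratio trace solution** is a basis of $Z$ with $W^TS_tW=I$. This is the usual normalization for the generalized eigenproblem $S_pw=\lambda S_tw$, also called uncorrelated LDA [7]. We denote the errors by $\mathrm{Err}_{TR}$ and $\mathrm{Err}_{RT}$.

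ITR [1] takes for $W$ the top $d$ eigenvectors of $S_p-\lambda S_t$ on $T$, replaces $\lambda$ by the trace ratio of $W$, and repeats.

**Lemma-1.** *Let $d\le N_c-1$. Start ITR at $0\le\lambda<1$, and stop it if $\lambda$ reaches $1$. Its last iterate, or every limit point if it does not stop, is a trace ratio solution.*

**Proof.** Let $p^*>0$ be the value of $Tr(W^TS_pW)$ at a trace ratio solution. For the iterate computed from $\lambda<1$, write $p=Tr(W^TS_pW)$ and $l=Tr(W^TS_lW)$. Its optimality gives $(1-\lambda)p-\lambda l\ge(1-\lambda)p^*$. Thus $p\ge p^*$, and the next value $\lambda'$ is positive. For $\lambda>0$,
$$\frac{1-\lambda'}{\lambda'}=\frac lp\le\frac{1-\lambda}{\lambda}\Big(1-\frac{p^*}{Tr\,S_p}\Big).$$
Hence $l\to0$ while $p\ge p^*$. ∎

Any values on the distinct training points have a unique *interpolant* $w+b$ with $w\in T$ and $b\in\mathbb R$. If $g\in\mathcal F$ takes the same values, then $w$ is the projection of $g$ onto $T$, so
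$$\|w\|\le\|g\|.\tag{1}$$
The *score* $f_c$ is the interpolant of the indicator of class $c$. Note that $\sum_cf_c=1$. The next lemma is a form of Ye's equivalence between uncorrelated LDA and least squares [8].

**Lemma-2.** *The whitened ratio trace solution assigns $x$ to a class with the largest score $f_c(x)$.*

**Proof.** Each column of $W$ is its own interpolant, so $y(x)=\sum_cf_c(x)y_c$. Let $Y$ have the centered prototypes as columns. Then $YY^T=N_cI$ and $Y\mathbf 1=0$, so $Y^TY=N_cI-\mathbf 1\mathbf 1^T$. With $F=(f_c(x))_c$ and the standard basis vector $\mathbf e_c$,
$$|y(x)-y_c|^2=|Y(F-\mathbf e_c)|^2=N_c\big(|F|^2+1-2f_c(x)\big).\qquad∎$$

### 2.2. The Identity–Nuisance Model

Let $k\ge2$, $\ell\ge1$, $D=k+\ell$ and $\Omega=[0,1]^k\times[0,1]^\ell$. A sample of class $c$ is $\Psi(u_c,v)$. Here $u_c$ is the identity of the class, and the nuisance $v$ has a distribution $\nu$ common to all classes. The learner knows none of $\Psi$, $u_c$ and $\nu$. We make two assumptions.

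**(A)** The pulled-back kernel $\kappa(\Psi(z),\Psi(z'))$ has the Sobolev space $H^s(\Omega)$ as its Hilbert space, for an integer $s>D/2+1$. The two norms agree up to a factor $\Lambda$.

**(B)** $N_c=q^k$. Each of the $q^k$ grid cells of side $1/q$ in $[0,1]^k$ holds one identity, and distinct identities are at least $1/(2q)$ apart.

By the trace theorem, (A) holds if $\Psi$ smoothly embeds a neighborhood of $\Omega$ in $\mathbb R^m$ and $\kappa$ is the Matérn kernel of $H^{s+(m-D)/2}(\mathbb R^m)$; see [9]. Both algorithms depend only on kernel values, so we identify a sample with $z=(u,v)$ and $\mathcal F$ with the space in (A).

Constants $K,K_1,\dots$ depend only on $k,\ell,s,\Lambda$, and $K$ may change from line to line. Let $|f|_{s,Q}$ be the $L^2(Q)$ norm of the derivatives of order exactly $s$, and let $|f|_s=|f|_{s,\Omega}$. We use three standard facts.

**(S1)** $H^s(\Omega)$ embeds continuously in the Hölder space $C^{1,1/4}(\Omega)$.

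**(S2)** For $0<\varepsilon\le1$, the unit ball of $\mathcal F$ has a sup-norm $\varepsilon$-net with at most $\exp(K\varepsilon^{-D/s})$ elements [10].

**(S3)** There is a constant integer $m_0$ with the following property [11]. Say that a set *fills* a cube if it meets each of its $m_0^D$ congruent subcubes. If $f\in H^s(\Omega)$ vanishes on a set that fills a cube $Q\subset\Omega$ of side $\tau$, then
$$\sup_Q|f|+\tau\sup_Q|\nabla f|\le K\tau^{s-D/2}|f|_{s,Q}.$$

To see (S3), note that the Bramble–Hilbert lemma gives this bound for $f-p$, where $p$ is some polynomial of degree below $s$. Such polynomials satisfy $\tau\sup|\nabla p|\le K\sup|p|$. For large $m_0$, the zeros of $f$ therefore force $\sup|p|\le2\sup|f-p|$.

## 3. Error of the Trace Ratio Solution

### 3.1. Proof of a Bound for General Kernels

This subsection does not use the model of Section 2.2. A problem has *margin* $\Delta$ if some linear operator $A$ with $\|A\|\le1$ makes $A\phi(x)$ almost surely constant on each class, with the constants at mutual distance at least $\Delta$. Let $r(\varepsilon)$ be the least dimension of an affine subspace that passes within $\varepsilon$ of $\phi(x)$ for every input $x$. The next proof is a leave-one-out count of the kind used for support vectors [12].

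**Lemma-3.** *For the test point $x$, its class $c$, and any $t>0$,*
$$P\{\operatorname{dist}(\phi(x)-\phi(x_{c,1}),T_l)\ge t\}\le\frac{2r(t/4)}{N-N_c}.$$

**Proof.** The $N-N_c$ vectors $g_{c,j}=\phi(x_{c,j})-\phi(x_{c,1})$, $j\ge2$, span $T_l$. Call one of them *isolated* if it is at distance at least $t$ from the span of the others. Deleting $g_{c,j}$ can only increase distances to the span, and a test point of class $c$ is exchangeable with $x_{c,j}$. So, given $c$, the probability in question is at most $P\{g_{c,j}\text{ is isolated}\}$. After averaging over $(c,j)$, it remains to show that at most $2r$ vectors are isolated, where $r=r(t/4)$.

The isolated vectors $g_1,\dots,g_M$ are linearly independent. Their dual basis $a_1,\dots,a_M$ within their span satisfies $\|a_i\|\le1/t$. They all lie within $t/2$ of a linear subspace $V$ of dimension $r$. If $\Pi$ is the orthogonal projection onto $\operatorname{span}(g_i)\cap V^\perp$, then
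$$M-r\le Tr\,\Pi=\sum_i\langle\Pi g_i,a_i\rangle\le M/2.\qquad∎$$

**Theorem-1.** *For every bounded strictly positive definite kernel and every problem with margin $\Delta$, the trace ratio solution with $d=N_c-1$ satisfies*
$$\mathrm{Err}_{TR}\le\frac{2r(\Delta/8)}{N-N_c}.$$

**Proof.** Almost surely $A$ vanishes on $T_l$. For $c\ne c'$, the vector $g=\phi(x_{c,1})-\phi(x_{c',1})$ lies in $T=T_l\oplus Z$. Hence
$$\Delta\le\|Ag\|=\|AWW^Tg\|\le|y_c-y_{c'}|.$$
Since $W$ is orthonormal and orthogonal to $T_l$,
$$|y(x)-y_c|\le\operatorname{dist}(\phi(x)-\phi(x_{c,1}),T_l).\tag{2}$$
An error requires this distance to be at least $\Delta/2$. Apply Lemma-3. ∎

### 3.2. Proof of the Rate for Smooth Classes

We return to (A) and (B). With only a constant number of directions, it is no longer automatic that the prototypes stay apart. The next lemma shows that almost all of them do.

Let $\pi(u,v)=u$, with components $\pi_1,\dots,\pi_k\in\mathcal F$. Fix a constant $B\ge1$ with $\sum_i\|\pi_i\|^2\le B^2$, and put $t=1/(25Bq)$. Call a pair $(c,v)$ *regular* if $|y(u_c,v)-y_c|\le t$. Let $\beta$ be the probability, given the training set, that the test pair is irregular.

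**Lemma-4.** *There is a constant $d_0$ such that, for $d_0\le d\le N_c-1$, the error of a trace ratio solution given the training set is at most $K\beta$.*

**Proof.** Since $q^k>d\ge d_0$, a large $d_0$ also makes $q$ large.

*Step 1: the embedding nearly determines the identity.* Put $\zeta_i=\pi_i-WW^T\pi_i$. As functions,
$$\pi=My+\zeta$$
for a $k\times d$ matrix $M$ with $\|M\|\le B$, and $\sum_i\|\zeta_i\|^2\le B^2$. Each $\pi_i$ is constant on classes and hence orthogonal to $T_l$. So the projection of $\zeta_i$ onto $T$ lies in $Z$ and is orthogonal to $W$.

Any unit vector $g\in Z$ orthogonal to $W$ has $g^TS_pg\le w_j^TS_pw_j$ for all $j$, since otherwise it could replace $w_j$. Thus $g^TS_pg\le Tr(S_p)/d\le K/d$. Write $\zeta^c=u_c-My_c$ for the value of $\zeta$ on the training samples of class $c$, and $\bar\zeta$ for the mean of these values. Then
$$\frac1{N_c}\sum_c|\zeta^c-\bar\zeta|^2=\sum_i\zeta_i^TS_p\zeta_i\le K/d.\tag{3}$$

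*Step 2: small values force a small gradient.* We claim that a constant $\eta>0$ has the following property for every $v$. If $|\zeta(u_c,v)-\bar\zeta|\le\eta$ for all but a fraction $\eta$ of the classes, then $\zeta(\cdot,v)$ is $\frac12$-Lipschitz.

Fix $a\in(0,1/2)$ and $\eta<(a^2/2)^k$, and let $q\ge4/a^2$. Every cube of side $a^2$ in $[0,1]^k$ contains at least $(a^2q/2)^k$ identities, so one of them satisfies the bound. By (S1), $|\zeta(\cdot,v)-\bar\zeta|\le Ka^2$ everywhere. Taylor's formula along coordinate segments of length $a$ then bounds each first derivative by $K(a+a^{1/4})$. A small constant $a$ proves the claim.

*Step 3: separation.* If $\beta>\eta/8$, the lemma is trivial. Otherwise, by Markov's inequality, there is a set $V$ with $\nu(V)\ge3/4$ such that, for each $v\in V$, at most a fraction $\eta/2$ of the pairs $(c,v)$ are irregular.

A regular pair has $|\zeta(u_c,v)-\zeta^c|\le Bt\le\eta/2$. By (3), for large $d_0$, all but a fraction $\eta/2$ of the classes have $|\zeta^c-\bar\zeta|\le\eta/2$. So Step 2 applies to each $v\in V$. For $c\ne c'$ it gives
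$$B\,|y(u_c,v)-y(u_{c'},v)|\ge\tfrac12|u_c-u_{c'}|\ge\frac1{4q}.$$

Call $c$ *good* if $(c,v)$ is regular with $\nu$-probability at least $3/4$. At most $4\beta N_c$ classes are not good. For two good classes, some $v\in V$ is regular for both, and therefore
$$|y_c-y_{c'}|\ge\frac1{4Bq}-2t>4t.$$
The closed balls of radius $2t$ around the good prototypes are thus disjoint, and each remaining prototype lies in at most one of them. Hence all but $8\beta N_c$ classes are good and have no other prototype in their ball. Regular test pairs from these classes are classified correctly, so the error is at most $9\beta$. ∎

**Theorem-2.** *Under (A) and (B), for every $\nu$, every $n\ge2$ and $d_0\le d\le N_c-1$,*
$$\mathrm{Err}_{TR}\le\frac KN\min\big\{d^2q^{D/s},\ q^{2D/(2s-D)}\big\}.$$

**Proof.** By Lemma-4 it suffices to bound $E\beta$. Note that $N-N_c\ge N/2$.

Apply (S2) to each coordinate with $\varepsilon=t/(4\sqrt d)$. This gives a finite set $\mathcal G$ of maps $\Omega\to\mathbb R^d$ such that every possible $y$ is uniformly within $t/4$ of a member. Since $D<2s$,
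$$\log|\mathcal G|\le Kd(\sqrt d\,q)^{D/s}\le Kd^2q^{D/s}.$$
Condition on the first sample $z_{c,1}$ of every class. For $g\in\mathcal G$, let
$$p_c(g)=\nu\{v:|g(u_c,v)-g(z_{c,1})|>t/2\},$$
and let $p(g)$ be the mean over $c$. Say that $g$ *survives* if $|g(z_{c,j})-g(z_{c,1})|\le t/2$ for all $c,j$. This has probability
$$\prod_c(1-p_c(g))^{n-1}\le e^{-(N-N_c)p(g)}.$$
A member $g$ within $t/4$ of the actual $y$ survives and satisfies $p(g)\ge\beta$. Hence $P\{\beta>b\}\le|\mathcal G|e^{-(N-N_c)b}$, and integration gives $E\beta\le(1+\log|\mathcal G|)/(N-N_c)$. This is the first bound.

For the second, partition $\Omega$ into cubes of side $\tau$, and choose $K\tau^{-D}$ points that fill all of them. The distance from $\phi(z)$ to the span of their features is the largest value $f(z)$ over functions of norm at most one that vanish at these points. By (S3) it is at most $K\tau^{s-D/2}$. Thus $r(\varepsilon)\le K\varepsilon^{-2D/(2s-D)}$ for $\varepsilon\le1$. Inequality (2) holds for every $d\le N_c-1$, so Lemma-3 gives $E\beta\le Kq^{2D/(2s-D)}/N$. ∎

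For $n=2$ and fixed $d\ge d_0$, the error is $O(q^{D/s-k})$, which tends to zero. If $s>D/2+D/k$, it tends to zero uniformly over $d_0\le d\le N_c-1$.

## 4. Proof of the Ratio Trace Threshold

In this section we add one assumption.

**(C)** $\nu$ has a density between $1/\Lambda$ and $\Lambda$ on $[0,1]^\ell$.

The training points are then almost surely distinct, and we list them as $z_i=(\tilde u_i,v_i)$, $1\le i\le N$. Put
$$\gamma=n/q^\ell,\qquad h=N^{-1/D},\qquad\rho=hq=\gamma^{-1/D},\qquad L=\log\rho.$$
Here $h$ is the typical spacing of the pooled samples when $\rho$ is large. We shall use
$$nh^\ell=\rho^{-k}.\tag{4}$$

### 4.1. Proof That a Given Score Is Usually Small

Let $\rho$ exceed a large constant. By (4), $Lh$ is then as small as we wish. Partition $\Omega$ into congruent cubes of side $\tau\in[Lh,2Lh]$.

Each subcube of side $\tau/m_0$ lies over at least $(\tau q/2m_0)^k$ identities. Even with any one class removed, it receives no sample with probability at most $\exp(-N\tau^D/K)\le\exp(-L^D/K)$. Hence, for every cube $Q$ of the partition and every class $c$,
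$$P\{\text{the samples outside class }c\text{ do not fill }Q\}\le K\rho^{-2}.\tag{5}$$

For a sample $i$ of class $c$, let $f_c^{(i)}$ be the score of $c$ computed with that sample deleted. In the next two lemmas, $f$ denotes either $f_c$ or $f_c^{(i)}$.

**Lemma-5.** $E|f|_s^2\le Knh^{D-2s}\rho^{1/2}$.

**Proof.** By (1), it suffices to construct a function $g$ that equals $1$ on the samples of class $c$, vanishes on all other samples, and has $E\|g\|_{H^s}^2$ within this bound. Bumps narrow enough to avoid the other samples would cost too much. We use bumps of fixed width and insert the zeros by linear factors.

Let $b=\delta h$, with a constant $\delta\le1$ chosen below. Take a smooth $\chi$ supported in $[-1,1]^k$ with $\chi(0)=1$. Take a smooth $\omega$ supported in $[-1,1]^\ell$ whose integer translates sum to $1$. For $j\in\mathbb Z^\ell$, let $Q_j$ be the cube with center $(u_c,bj)$ and side $2b$. Call $j$ *active* if $Q_j$ contains a sample of class $c$. At most $3^\ell n$ indices are active. Let $I_j$ index the samples of other classes in $Q_j$, and put
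$$g(u,v)=\sum_{j\text{ active}}\chi\Big(\frac{u-u_c}b\Big)\,\omega\Big(\frac vb-j\Big)\prod_{i\in I_j}\Big(1-\frac{\langle u-u_c,\tilde u_i-u_c\rangle}{|\tilde u_i-u_c|^2}\Big).$$
This function has the required values.

When $Q_j$ is rescaled to $[-1,1]^D$, the $i$-th linear factor has $C^s$ norm at most $Kb/|\tilde u_i-u_c|$. The $C^s$ norm is submultiplicative up to a constant, and the cubes have bounded overlap. Therefore
$$\|g\|_{H^s}^2\le Kb^{D-2s}\sum_{j\text{ active}}\prod_{i\in I_j}\xi_i,\qquad\xi_i=\frac{K_1b^2}{|\tilde u_i-u_c|^2}.$$
The active set is independent of the other classes. By independence of their samples,
$$E\prod_{i\in I_j}\xi_i\le\exp\Big(\sum_{i\notin\text{class }c}P\{z_i\in Q_j\}\xi_i\Big)\le\exp\Big(Knb^\ell\sum_{0<|u_{c'}-u_c|\le\sqrt k\,b}\frac{b^2}{|u_{c'}-u_c|^2}\Big).$$

Split the last sum into dyadic shells of radius $a$ between $1/(2q)$ and $\sqrt k\,b$. There are at most $KL$ shells. By (B), each contributes at most $K(aq)^kb^2/a^2$, which is at most $K(bq)^k$ because $k\ge2$. The exponent is thus at most $KNb^DL=K\delta^DL$, with $K$ independent of $\delta$. Choose $\delta$ so that $K\delta^D\le1/2$. ∎

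**Lemma-6.** *Let $u\in[0,1]^k$ and $0<\eta\le1$, and let $v\sim\nu$ be independent of the samples defining $f$. Then*
$$P\{|f(u,v)|>\eta\}\le K\eta^{-2}L^{2s}\rho^{-3/2}.$$

**Proof.** Cover $\{u\}\times[0,1]^\ell$ by $\tau^{-\ell}$ cubes of the partition. Each contains $(u,v)$ with probability at most $\Lambda\tau^\ell$. By (5), the cubes not filled by the samples outside class $c$ contribute at most $K\rho^{-2}$.

The function $f$ vanishes on those samples. By (S3), $|f|$ exceeds $\eta$ on at most $K\eta^{-2}\tau^{2s-D}|f|_s^2$ of the filled cubes. By Lemma-5 and (4), these contribute at most
$$K\eta^{-2}\tau^{2s-k}\,nh^{D-2s}\rho^{1/2}\le K\eta^{-2}L^{2s}\rho^{1/2-k}.\qquad∎$$

### 4.2. Proof of the Threshold

By Lemma-6, the score of the true class is usually close to zero at the test point. We now show that a class with a nearby sample beats it.

**Theorem-3.** *Assume (A), (B), (C) and $q\ge4m_0$, and let $\gamma=n/N_c^{\ell/k}$. The whitened ratio trace solution satisfies*
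$$1-K\gamma^{1/D}\le\mathrm{Err}_{RT}\le K\gamma^{-1/\ell}.$$

**Proof of the lower bound.** We must show that the accuracy is at most $K/\rho$, and we may assume that $\rho$ is large. Fix the test class $c_0$, and let $z=(u_{c_0},v)$ be the test point. Let $\alpha_i$ be the interpolant of the indicator of $z_i$.

*Step 1: some nearby sample has a substantial weight.* Put $R=K_2\tau\le1$, and call $i$ *near* if $|z_i-z|_\infty\le R$. Take a smooth bump $\psi$ with $0\le\psi\le1$ and $\psi(z)=1$, supported in this neighborhood, with $\|\psi\|\le KR^{D/2-s}$.

The function $\psi-\sum_i\psi(z_i)\alpha_i$ vanishes on all samples. By (1), its seminorm is at most $KR^{D/2-s}$. If the samples fill the cube containing $z$, then (S3) gives
$$\Big|1-\sum_i\psi(z_i)\alpha_i(z)\Big|\le K(\tau/R)^{s-D/2}\le\tfrac12,$$
for a large enough constant $K_2$.

Given $z$, the number of near samples is a sum of independent indicators with mean at most $KNR^D\le KL^D$. By Chernoff's bound it exceeds $K_3L^D$ with probability at most $e^{-L^D}$, for a suitable $K_3\ge1$. Put $\eta=1/(8K_3L^D)$. Using (5), we find that, except with probability $K\rho^{-2}$,
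$$\alpha_i(z)\ge4\eta\quad\text{for some near }i.\tag{6}$$

*Step 2: the rest of its class does not cancel this weight.* Let $\varepsilon_0$ be the bound in Lemma-6 for this $\eta$. At most $KNR^k$ samples have $|\tilde u_i-u_{c_0}|_\infty\le R$. Fix one of them, in class $c$. The function $f_c^{(i)}$ and the variables $v_i$ and $v$ are independent. Integrating first over $v_i$ gives
$$P\{i\text{ is near and }|f_c^{(i)}(z)|>\eta\}\le KR^\ell\varepsilon_0.$$
Integrating first over $v$ gives the same bound with $f_c^{(i)}(z_i)$ in place of $f_c^{(i)}(z)$. Take a union bound, and apply Lemma-6 also to $f_{c_0}$. Except with probability $KL^D\varepsilon_0$, we have $|f_{c_0}(z)|\le\eta$, and every near sample $i$, with its class $c$, satisfies
$$|f_c^{(i)}(z)|\le\eta,\qquad|f_c^{(i)}(z_i)|\le\eta.$$

*Step 3: the true class loses.* Take $i$ from (6), in class $c$. Uniqueness of interpolants gives
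$$f_c=f_c^{(i)}+\big(1-f_c^{(i)}(z_i)\big)\alpha_i.$$
Hence $f_c(z)\ge-\eta+\frac34\cdot4\eta=2\eta>f_{c_0}(z)$, and Lemma-2 shows that $z$ is misclassified. The excluded events have total probability at most $KL^{3D+2s}\rho^{-3/2}\le K/\rho$.

**Proof of the upper bound.** We may assume $\gamma\ge1$. By (B), there are smooth bumps $g_c(u)$ that equal $1$ at $u_c$, vanish at all other identities, and satisfy $\|g_c\|^2\le Kq^{2s-k}$. The vector function $\mathcal E=(f_c-g_c)_c$ vanishes on all samples. By (1), $\sum_c|\mathcal E_c|_s^2\le Kq^{2s}$.

Now partition $\Omega$ into cubes of side $\tau\in[4m_0/q,8m_0/q]$. Each subcube lies over an identity, so a given cube is filled except with probability $Ke^{-\gamma/K}$. On a filled cube $Q$, (S3) shows that $\mathcal E$ has a Lipschitz constant $\Gamma_Q$ with
$$\Gamma_Q^2\le K\tau^{2s-D-2}\sum_c|\mathcal E_c|_{s,Q}^2.$$
Set $\Gamma_Q=0$ on the other cubes. The test point $z$ falls in a given cube with probability at most $K\tau^D$. So its cube $Q$ satisfies $E\Gamma_Q^2\le K\tau^{2s-2}q^{2s}\le Kq^2$.

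Let $\delta=\gamma^{-1/(2\ell)}$. Except with probability $e^{-\gamma\delta^\ell/K}$, the cube $Q$ contains a sample of the test class within $\delta/q$ of $z$. If $Q$ is also filled, then $|\mathcal E(z)|\le\Gamma_Q\delta/q$. By Markov's inequality this is below $1/2$ except with probability $K\delta^2$. In that case the true class has score above $1/2$, and all others have score below $1/2$. The error is therefore at most $K\delta^2+Ke^{-\sqrt\gamma/K}\le K\gamma^{-1/\ell}$. ∎

**Remarks.** When $\gamma\to\infty$, the test point usually has a sample of its own class within $o(1/q)$. If $\Psi$ is bi-Lipschitz, the nearest neighbor rule on the raw inputs then already succeeds. Thus whitened ratio trace gains nothing in the order of the required sample size over doing no dimensionality reduction.

## 5. Extension and Discussion

### 5.1. Extension to the Gaussian Kernel

The Gaussian kernel used in [1] is covered by Theorem-1 but does not satisfy (A). It shows the same separation on classes with finitely many, widely separated poses.

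**Theorem-4.** *Let $\kappa(x,x')=e^{-|x-x'|^2}$ on $\mathbb R^2$, and let $N_c\ge3$ and $n,J\ge2$. There are $u_1,\dots,u_{N_c}\in[0,1]$ and $R>0$ with the following property. If class $c$ is uniform on $\{(u_c,jR):1\le j\le J\}$ and $d=N_c-1$, then*
$$\mathrm{Err}_{TR}\le\frac{KJ\log(JN_c)}N,\qquad\mathrm{Err}_{RT}\ge1-\frac nJ-\frac{2J+2}{N_c},$$
*with an absolute constant $K$. For $n=2$ and $J=\lceil\sqrt{N_c}\,\rceil$, the errors tend to $0$ and $1$.*

**Proof.** We shall choose $u_c\in(\frac{c-1}{N_c},\frac{c-1/2}{N_c})$. The input space is $[0,1]\times\{R,\dots,JR\}$, and we call $j$ the pose.

*Trace ratio.* For one pose, the features are isometric to the sequences $\big(e^{-u^2}(\sqrt2u)^i/\sqrt{i!}\big)_{i\ge0}$. Truncating them gives $r(\varepsilon)\le KJ\log(2/\varepsilon)$ for $\varepsilon\le1$. A linear combination of the functions $\kappa(\cdot,(-1,jR))$ equals $e^{-(u+1)^2}$ on the whole input space, and its squared norm tends to $J$ as $R\to\infty$. For large $R$ the margin is therefore at least $1/(KN_c\sqrt J)$. Apply Theorem-1.

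*Ratio trace.* Fix the sets $S_c$ of poses seen in training. There are finitely many such patterns. Let $G$ be the Gram matrix of the distinct training points, $\mathbf 1_c$ the indicator of class $c$, and $\kappa_x$ the vector of kernel values at $x$. Then
$$f_c(x)=\kappa_x^TG^{-1}\mathbf 1_c+b_c\,\theta(x),\qquad b_c=\frac{\mathbf 1^TG^{-1}\mathbf 1_c}{\mathbf 1^TG^{-1}\mathbf 1},\qquad\theta(x)=1-\kappa_x^TG^{-1}\mathbf 1.$$
Pass to the limit $R\to\infty$, in which $G$ is positive definite and block diagonal by pose. If $x$ has pose $j\notin S_c$, then $f_c(x)=b_c\theta(x)$.

Call a class *ordinary* if one of its training poses is used by at least three classes. At most $2J$ classes are not ordinary. We claim that, for almost all identities, the ordinary classes have distinct values $b_c$.

Take ordinary classes $c\ne c'$ and a third class $c''$ that shares a pose with $c$. The quantity $\det(G)\,\mathbf 1^TG^{-1}(\mathbf 1_c-\mathbf 1_{c'})$ is analytic in the identities on all of $\mathbb R^{N_c}$. Move the identities infinitely far apart, except that $u_c$ and $u_{c''}$ keep kernel value $a\in(0,1)$. Then $\det G$ has a nonzero limit, and the second factor tends to
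$$|S_c|-|S_{c'}|-|S_c\cap S_{c''}|\frac a{1+a}.$$
This is nonzero for some $a$, which proves the claim. Choose identities for which it holds in every pattern.

Consider a test point of pose $j$ from an ordinary class $c$ with $j\notin S_c$. Suppose $b_c$ is neither the largest nor the smallest value among the ordinary classes lacking pose $j$. If $\theta(x)\ne0$, one of those classes has a strictly larger score. If $\theta(x)=0$, then $f_c(x)=0$, and some score is larger because the scores sum to $1$. These finitely many strict inequalities persist for large finite $R$. So at most $nN_c+2J^2+2J$ of the $JN_c$ test points are classified correctly. ∎

### 5.2. Optimality among All Classifiers

**Theorem-5.** *Fix $n\ge2$ and any learning algorithm.*

*(a) For every bounded strictly positive definite kernel with $r(4\Delta)\ge3M$, where $M\ge1$ is an integer, some problem with $2M$ classes and margin $\Delta$ has $\mathrm{Err}\ge M/(8N)$.*

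*(b) Let $\kappa$ be a Matérn kernel of $H^s(\mathbb R^D)$. There is a constant $\Lambda$ such that, for all $q$ above a constant, some problem satisfying (A) and (B) has $\mathrm{Err}\ge q^{D/s}/(KN)$. The constants do not depend on $n$ or on the algorithm.*

Thus Theorem-1 is optimal in the worst case over the number of classes, up to constant factors in the error and the margin. Theorem-2 with constant $d$ is optimal in the worst case over $\Psi$ and $\nu$. Both proofs use Assouad's method of hidden random bits.

**Proof of (a).** Among simplices with $3M$ feature vectors as vertices, take one with at least half the supremal volume. Some feature vector is farther than $4\Delta$ from the affine hull of any given facet. So every height of the simplex is at least $2\Delta$, and each barycentric coordinate has the form $w+b$ with $\|w\|\le1/(2\Delta)$.

Any partition of the vertices into classes of at most two points has margin $\Delta$. Indeed, let $A$ project onto the orthogonal complement of the within-class differences. The indicator of a class is $w+b$ with $Aw=w$ and $\|w\|\le1/\Delta$. For $x$ in this class and $x'$ outside it,
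$$1=\langle w,A\phi(x)-A\phi(x')\rangle\le\|A\phi(x)-A\phi(x')\|/\Delta.$$

Split the vertices into $M$ triples. The first two points of a triple start two classes. The third joins one of them by a fair coin and gets mass $1/n$ there. With probability $(1-1/n)^n/N\ge1/(4N)$, this third point is the test point and is absent from the training set. The data then carry no information about the coin, so the algorithm errs with probability at least $1/2$. Sum over the triples. Some outcome of the coins attains the average. ∎

**Proof of (b).** Put the identities at the cell centers, and let $\mu=\lfloor q^{1/s}\rfloor$. Partition $\Omega$ into $\mu^D$ cubes $Q$. Let $\chi_Q$ be rescaled copies of one smooth bump, supported inside $Q$ and equal to $1$ on the concentric cube $Q'$ of half the side. For independent fair bits $\sigma_Q\in\{0,1\}$, define
$$\Psi(z)=z+\frac1q\sum_Q\sigma_Q\chi_Q(z)\,\mathbf e_1.$$
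The perturbation has derivatives of order $j\le s$ bounded by $K\mu^j/q\le K$. Its first derivative has norm at most $1/2$ for large $q$. So $\Psi$ is a diffeomorphism of $\Omega$ that preserves each $Q$, and $\Psi$ and $\Psi^{-1}$ are uniformly bounded in $C^s$. By the chain rule, (A) holds with a fixed $\Lambda$.

Let $p=\mu^D/N$. Since $D/s<2\le k$, we have $p\le1/2$. Let $v$ be uniform with probability $p$, and $0$ otherwise. At most $n(2q/\mu)^k$ samples can fall inside $Q$, each with probability at most $p\mu^{-\ell}$. These probabilities sum to at most $2^k$. So with probability at least $4^{-2^k}$ no sample falls inside $Q$, and then the training set is independent of $\sigma_Q$.

Suppose $(u_c,v)\in Q'$, and let $u_{c'}$ be the next identity along the first axis. The observation $(u_{c'},v)$ comes from class $c$ if $\sigma_Q=1$, and from class $c'$ if $\sigma_Q=0$. The two cases have equal weight, and the algorithm is wrong in at least one. For large $q$, at least $(q/4\mu)^k$ identities lie under $Q'$. Summing over $Q$, the average error is at least
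$$\mu^D\cdot4^{-2^k}\cdot\tfrac12(4\mu)^{-k}\cdot p\,(2\mu)^{-\ell}\ge\frac{q^{D/s}}{KN}.\qquad∎$$

### 5.3. Discussion

**What Is Being Compared:** The trace ratio solution is itself one of the ratio trace maximizers. Theorems 2 and 3 thus give a strong form of the objection in [1]: two maximizers of the ratio trace can have errors near zero and near one. Our negative results concern the whitened solution with $d=N_c-1$. They do not cover smaller $d$, for which the eigenproblem selects no particular subspace, or ridge-regularized variants. All our results assume noiseless classes, and the Gaussian failure is proved only for the family in Theorem-4.

**Other Graphs:** Theorem-1 uses only the space $Z$. It therefore applies to every graph embedding with nonnegative weights in which the components of the intrinsic graph are the classes and the two graphs together are connected.

**Relationship with Work on Discriminant Analysis:** The algebra of the null space, orthogonal and uncorrelated methods is developed in [5][6][7][8][13] and, recently, [14]. Bian and Tao [15] analyze the generalization of Fisher's method for Gaussian classes. Ferrandi et al. [4] compare it with the trace ratio when the within-class scatter is nonsingular, and their experiments favor each method on some data. We are not aware of an earlier minimax rate for the kernel trace ratio, or of a proof that its error vanishes with a bounded number of samples per class.

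**Relationship with Work on Interpolation:** By Lemma-2, Theorem-3 concerns minimum-norm interpolation of one-hot labels. The closest result is that of Wu and Sahai [16], who prove a zero–one law for such classifiers with growing numbers of classes and show that they can be suboptimal. Our work differs in three ways. First, they use Gaussian features with a two-level spectrum, while we use a fixed kernel on a fixed manifold. Second, their number of samples per class grows polynomially, while ours may equal two. Third, the optimal classifier here also interpolates the labels. The inconsistency theorem of Rakhlin and Zhai [17] for Laplace kernel interpolation concerns regression with noisy responses, which is a different cause of failure.

**Relationship with Representation Learning:** The idea that many small tasks can teach one shared representation appears in Baxter [18]. Maurer [19] gives generalization bounds for subspaces selected by trace differences. For positive pairs, the closed-form contrastive embedding of Kiani et al. [20] has the geometry of Lemma-2, apart from the intercept.

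## 6. Conclusion

For many evenly spread, noiseless, smooth classes, the kernel trace ratio learns an unknown nuisance structure from two samples per class, at the minimax rate. Under a regular nuisance density, the whitened ratio trace needs a number of samples per class that grows polynomially with the number of classes. For sufficiently smooth Sobolev kernels, the gap remains when the two methods use the same subspace, so it is caused entirely by the choice of metric within that subspace.
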